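# Poverty Targeting at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does an antipoverty program lose by not knowing the distribution of income? Yamin (2026) studies a policymaker who divides a budget $B$ among $n$ households using Gaussian income predictions. He bounds empirical Bayes regret by $n^{-p/(2(p+1))}$, up to logarithms, when income has a finite $p$-th moment. I construct a rule with regret $O(\log^2 n/n)$ for every distribution of nonnegative incomes and every bounded pattern of standard errors. No moment is required, and the rate is minimax whenever $B$ is at least a power of $n$. With a bounded number of distinct standard errors, I also determine how the rate depends on the budget. It is $\log n\,\log B/n$ for $(\log n)^{1+\epsilon}\le B\le n$. For budgets between a constant and $\log n/(\log\log n)^2$ it is $B/n$, the same order as the regret from making no transfers.

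**Keywords:** Poverty targeting, Empirical Bayes, Minimax regret.

## 1 Introduction

A cash transfer program usually sees only noisy predictions of income. A policymaker who knew the income distribution could convert these into posterior mean poverty gaps and pay the households with the largest gaps. In practice the distribution must be learned from the same predictions. Bayes regret measures the cost of learning it.

Yamin (2026) formulates this problem and bounds the regret of a rule based on the nonparametric maximum likelihood estimator (NPMLE). His main bound is of order $n^{-p/(2(p+1))}$, up to logarithms, under a finite $p$-th moment with $p\ge2$. He shows that regret is at most the mean squared error of the estimated posterior means, and he leaves open the question of a minimax lower bound.

This paper shows that the order of minimax regret is set by the population and the budget, and that the upper tail of income needs no restriction. For a bounded number of distinct standard errors, it is
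$$
\frac{\log n\,\log B}{n}\qquad\text{when }(\log n)^{1+\epsilon}\le B\le n .
$$
For $B\ge n^{\epsilon}$ the order is $\log^2n/n$, and this holds even if all standard errors differ. There is also a threshold near $B=\log n$. Below it, no rule improves on the worst-case regret of making no transfers by more than a constant factor.

The two logarithms have different origins. The oracle loses almost nothing by paying at most $B^2$ households, and their posterior means contain about $\log B$ components that are costly to learn. Each costs about $\log n$ in total loss, because in a population of size $n$, a household whose income is $\sqrt{\log n}$ standard errors above the poverty line can look poor.

The best earlier guarantees combine Yamin's inequality with results on posterior means. The NPMLE analyses of Jiang and Zhang (2009) and Soloff, Guntuboyina, and Sen (2025) give $n^{-p/(p+1)}$ up to logarithms. Liu (2026) shows that $n^{-p/(p+1)}$ is the minimax rate for posterior means under a moment bound. With a common standard error, he obtains $\log^2n/n$ for sub-Gaussian priors, and Chen and Wu (2026) obtain $(\log n/\log\log n)^2/n$ for priors on a fixed interval. Both match lower bounds of Polyanskiy and Wu (2021). Without tail conditions, Han, Martínez León, and Qian (2026) bound the squared Hellinger error of the NPMLE density on a unit interval by $O(\log^5n/n)$. None of these results involves a budget. Coey and Hung (2023) obtain regret of order $1/n$ for selecting a fixed share of units under a parametric prior.

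The proofs use several earlier ideas. Liu (2026) fits local polynomials with weights from a pilot sample, and the rule below is of the same type. Chen and Wu (2026) bound differentiation on polynomials through integration by parts and a Frobenius norm. Lemma A.3 is a counterpart for exponential sums, and its dependence on the sum of the exponents parallels Newman (1976). The lower bounds combine Hermite perturbations with Assouad's lemma, as in Kim (2014) and Polyanskiy and Wu (2021). The new steps are the reduction to $B^2$ households, a fit on a geometric grid of incomes that pools across standard errors, and the priors that produce the product $\log n\log B$.

Section 2 describes the model. Section 3 constructs the rule and bounds its regret. Section 4 gives the lower bounds, and Section 5 concludes. Appendix A contains all proofs.

## 2 Poverty Targeting Model

### 2.1 Setup

Household $i$ has conditional mean income $\mu_i$. The policymaker observes a prediction $\hat Y_i$ and its standard error $\sigma_i$.

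**Assumption 2.1 (Gaussian signals and nonnegative incomes).** The $\sigma_i\in[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ are fixed and known. The pairs $(\mu_i,\hat Y_i)$ are independent, with $\mu_i\sim G$ and $\hat Y_i\mid\mu_i\sim N(\mu_i,\sigma_i^2)$. The prior $G$ is any distribution on $[0,\infty)$.

This is Yamin's model without its moment conditions, and it is maintained throughout. Transfers lie in $\mathcal A=\{\tau\in\mathbb R_+^n:\sum_i\tau_i\le B\}$. Given a poverty line $z>0$, the loss is $n^{-1}\sum_i(z-\mu_i-\tau_i)^2$.

**Notation.** Write $L=\log n$, $\bar B=\min\{B,n\}$, and $x_\pm=\max\{\pm x,0\}$. Let $J$ be the number of distinct values among $\sigma_1,\dots,\sigma_n$. Constants $c,C>0$ may change from line to line. They depend only on $z,\sigma_{\min},\sigma_{\max}$ and any parameters shown as subscripts.

### 2.2 Oracle Rule and Bayes Regret

Let $g_i=z-\mathbb E_G[\mu_i\mid\hat Y_i]\le z$, which is finite for every $G$. The oracle chooses $P_{\mathcal A}(g)$, the Euclidean projection of $g$ onto $\mathcal A$. For a rule $\delta:\mathbb R^n\to\mathcal A$, define
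$$
\operatorname{BR}(\delta,G)=\frac1n\,\mathbb E_G\Big[\|g-\delta(\hat Y)\|^2-\|g-P_{\mathcal A}(g)\|^2\Big],
\qquad
\operatorname{BR}^*=\inf_\delta\sup_G\operatorname{BR}(\delta,G).
$$
The first quantity is the expected excess posterior loss. It equals Yamin's Bayes regret when $G$ has a second moment. I call $n\operatorname{BR}$ the total regret.

I use two facts from Yamin (2026). First, $P_{\mathcal A}(v)_i=(v_i-\lambda)_+$ for a common cutoff $\lambda\ge0$, which is zero if $\sum_i(v_i)_+\le B$. Second, for all $u,v\in\mathbb R^n$,
$$
\|u-P_{\mathcal A}(v)\|^2-\|u-P_{\mathcal A}(u)\|^2\le\|u-v\|^2. \tag{1}
$$

## 3 Empirical Bayes Rule

### 3.1 Likelihood Ratios and Sample Splitting

Put $w_i=\sigma_i^{-2}$ and $a_i=w_i\hat Y_i$, and let $\phi_i$ be the $N(0,w_i)$ density. Then $a_i$ has density $p_i=F_i\phi_i$, where
$$
F_i(a)=\int e^{ua-w_iu^2/2}\,dG(u).
$$
The posterior mean income $m_i=F_i'/F_i$ is nonnegative and nondecreasing, and $g_i=z-m_i(a_i)$.

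The construction is needed only for large $n$ and $B\ge L$. Set
$$
K=\lceil\bar B^2\rceil,\qquad \ell=\log K,\qquad U=\kappa\sqrt L ,
$$
so that $2\log L\le\ell\le3L$. The constants $\kappa,\gamma,C_0,\dots,C_3$ are fixed in the proof.

Group the households into *blocks* by cutting the range of precisions $w_i$ into intervals of length $\ell/U^2$. Divide each block into at most $\lceil\ell\rceil$ *cells* of length at most $U^{-2}$. If a cell has odd size, set one household aside and give it $v_i=0$. Split the rest of cell $k$ into $n_k$ *pilots* and $n_k$ *targets*, and ignore cells with $n_k=0$. The steps below are run in each block, and then again with the roles exchanged.

### 3.2 Feasible Rule

**Window.** Let $\alpha$ be the $K$-th smallest pilot value $a_j$ in the block, with $\alpha=\infty$ if there are fewer than $K$ pilots. Define
$$
a^*=\min\{\alpha+\ell/U,\;C_0\sqrt\ell\},\qquad R=|a^*|+\sqrt\ell,\qquad a_*=a^*-C_1\ell/R,
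$$
$$
\Omega=[a_*,a^*],\qquad \Omega'=[a_*-C_2\ell/R,\;a^*+C_2\ell/U].
$$
If $R>U$, set $v_i=0$ for every target and stop.

**Weights.** Let $\hat N_k(I)$ count the pilots of cell $k$ with $a_j\in I$. Let $\Phi_k(I)$ be the sum of $\int_I\phi_j$ over all pilots of that cell. For a target $i$ in cell $k$, set
$$
Q_k(a)=2\inf_{[s,t]\subset\Omega,\ s<t}\frac{2\hat N_k([s,t])+C_3L}{\Phi_k([s,t])}\,e^{U(a-s)_+},
$$
$$
W_i(a)=\frac{\phi_i(\tilde a)}{Q_k(a)}\,e^{-8U(a-a^*)_+-3R(a_*-a)_+},
$$
where $\tilde a$ is the point of $\Omega'$ nearest to $a$. For families $f=(f_i)$ indexed by the targets, write $\|f\|_W^2=\sum_i\int f_i^2W_i$.

**Fit.** Cover $[0,U]$ by $[0,R]$ and the intervals $[2^{j-1}R,2^jR]$ with $j\ge1$ and $2^{j-1}R<U$. Place $r=\lceil C_2\ell\rceil$ Chebyshev nodes in each interval, and call all the nodes $u_1,\dots,u_d$. Let $V$ be the span of the $d$ families $(e^{u_ja-w_iu_j^2/2})_i$. Choose an orthonormal basis of $V$, and collect its $i$-th components in $\Psi_i(a)\in\mathbb R^d$. Summing over targets, define
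$$
\xi_j=\frac{\Psi_j(a_j)W_j(a_j)}{\phi_j(a_j)}\,\mathbf 1\{a_j\in\Omega'\},\qquad
\hat F_i(a)=\Psi_i(a)^\top\sum_{j\ne i}\xi_j .
$$

**Transfers.** If $a_i\in\Omega$ and $\hat F_i(a_i)\ge\gamma Q_k(a_i)$, let $v_i$ be the point of $[0,z]$ nearest to $z-\hat F_i'(a_i)/\hat F_i(a_i)$. Otherwise let $v_i=0$. Once every household has a value $v_i$, allocate $\hat\tau=P_{\mathcal A}(v)$.

### 3.3 Statistical Properties

**Proposition 1 (Regret Bound without Moment Conditions).** *For all $n\ge2$, $B\ge2$, and $\sigma$, there is a rule $\delta$ with*
$$
\sup_G\operatorname{BR}(\delta,G)\le\frac Cn\,\min\big\{B,\;\;J\log n\,\log\bar B,\;\;\log^2n\big\}.
$$
*The rule is $\hat\tau$ or the rule that makes no transfers, and the choice depends only on $(n,B,\sigma)$ and the model constants.*

The proof first shows that the window contains almost all households that matter. It then bounds the variance of $\hat F'$ by $U$ times the sum of the nodes, up to a constant. Because the grid is geometric, this sum is of order $U\ell$. Each block therefore contributes $O(U^2\ell)$ to total regret.

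## 4 Minimax Regret

The next result shows that each of the three terms in Proposition 1 is needed.

**Proposition 2 (Lower Bounds).** *The following hold once $n$ and $B$ exceed constants, which may depend on the parameters shown as subscripts.*

*(i) For every $\sigma$, $\;n\operatorname{BR}^*\ge c\log^2\bar B$. If $b>0$, $p\ge1$, and $B\ge bn$, then every rule has total regret at least $c_{b,p}\log^2n$ under some prior with $\int u^p\,dG\le(2z)^p$.*

*(ii) For every $\sigma$, $\;n\operatorname{BR}^*\ge c_J\min\{B,\ \log n/(\log\log n)^2\}$. If $\epsilon>0$ and $B\ge(\log n)^{1+\epsilon}$, then $n\operatorname{BR}^*\ge c_{J,\epsilon}\log n\,\log\bar B$.*

The priors in part (ii) contain a poor group and a much larger rich group. The rich group dominates all but the lowest signals, so the oracle pays only $O(B)$ households. A small middle group lies between them. It is hard to detect, but it moves the recipients' posterior means because its incomes are large.

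Combining the two propositions gives the minimax rates.

**Corollary 4.1 (Minimax Rates).** *Fix $\epsilon>0$, and let $n$ and $B$ be large enough. For every $\sigma$ and every $B\ge n^\epsilon$,*
$$
\operatorname{BR}^*\asymp\frac{\log^2n}{n}.
$$
*If $J$ is bounded, then*
$$
n\operatorname{BR}^*\asymp
\begin{cases}
B, & B\le\log n/(\log\log n)^2,\\[2pt]
\log n\,\log B, & (\log n)^{1+\epsilon}\le B\le n,\\[2pt]
\log^2n, & B\ge n .
\end{cases}
$$

For budgets proportional to $n$, part (i) also answers Yamin's question within his own moment classes. The minimax rate over $\{G:\int u^p\,dG\le(2z)^p\}$ is $\log^2n/n$ for every $p\ge1$.

**Remark 4.1. Remaining Gaps.** For bounded $J$ and budgets between the first two ranges, the bounds differ by a factor of at most order $(\log\log n)^3$. They need not match when $J$ is unbounded and $B=n^{o(1)}$.

## 5 Conclusion

Targeting is easier than estimating every household's posterior mean. Nonnegative transfers remove the need for tail conditions, and a limited budget lowers regret further by limiting the number of households that matter. The rule here is designed for its rate, and its constants are not tuned for practice. I do not show that the NPMLE rule attains the same rates.

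## References

Chen, J., & Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Coey, D., & Hung, K. (2023). Empirical Bayes selection for value maximization. arXiv:2210.03905.

Han, Y., Martínez León, U., & Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Jiang, W., & Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*, 20.

Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

Newman, D. J. (1976). Derivative bounds for Müntz polynomials. *Journal of Approximation Theory*, 18.

Polyanskiy, Y., & Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

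Soloff, J. A., Guntuboyina, A., & Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *Journal of the Royal Statistical Society B*, 87.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yamin, J. C. (2026). Poverty targeting with imperfect information. arXiv:2506.18188, version of September 22, 2026.

## Appendix A. Proofs and Supporting Results

### A.1 Proofs of Main-Text Results

#### Proof of Proposition 1

Making no transfers has total regret at most $\min\{2zB,z^2n\}$. This covers bounded $n$, the case $B\le L$, and the case in which $B$ is the smallest of the three terms. There are at most $\min\{J,CL/\ell\}$ nonempty blocks. It remains to show that, for large $n$ and $B\ge L$, the total regret of $\hat\tau$ is at most $CL\ell$ times the number of nonempty blocks.

The constants are chosen in the order $C_3,C_0,C_1,C_2,\gamma,\kappa$. I take $\kappa\ge2$ and $n$ large, so that $\sqrt\ell\le U\le e^\ell$. The constants in factors $e^{C\ell}$ below do not depend on $C_2$ or $\kappa$. Markov's inequality for the posterior gives, for every set $I$,
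$$
\Pr(m_i(a_i)\le z,\ a_i\in I)\le2\Pr(\mu_i\le2z,\ a_i\in I). \tag{2}
$$

*Step 1: Reduction to priors on $[0,U]$.* Choose $T=C\sqrt L$, with $C$ independent of $\kappa$, such that $T\ge(C_0+C_2)\sqrt\ell$ and $\Pr(\mu_i\le2z,\ a_i>T)\le n^{-3}$. Call a rule *local* if it pays at most $z$ to each household, pays nothing when $a_i>T$, and uses such a signal only through the fact that it exceeds $T$. The rule $\hat\tau$ is local. By (2), the oracle agrees with the local rule $P_{\mathcal A}\big(((g_i)_+\mathbf 1\{a_i\le T\})_i\big)$ except with probability $2n^{-2}$.

Total regret is the shortfall, relative to the oracle, in the expectation of the gain $\sum_i\{2\tau_i(z-\mu_i)-\tau_i^2\}$. The oracle and its local version have posterior expected gains in $[0,nz^2]$, so their expected gains differ by $o(1)$.

Replace each $\mu_i$ by $\min\{\mu_i,U\}$, keeping the standardized noise $Z_i$ fixed. For large $\kappa$, with probability at least $1-n^{-3}$, every altered household has a signal above $T$ both before and after the change. On that event the gain of a local rule is unchanged. The gain has second moment at most $Cn^2L$, because $\mu_i\mathbf 1\{a_i\le T\}\le\sigma_i^2T+\sigma_i|Z_i|$. By Cauchy–Schwarz, its expectation changes by $o(1)$.

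Apply this to both local rules. It follows that the total regret of $\hat\tau$ under $G$ is at most $o(1)$ plus its total regret under the truncated prior. From now on, $G$ is supported on $[0,U]$.

Then $0\le m_i\le U$. For $|a|\le U$, the derivatives of $\log p_i(a)$ and $\log\phi_i(a)$ are $O(U)$ in $a$ and $O(U^2)$ in $w_i$. Thus, for $i,j$ in one cell,
$$
F_i\le2F_j\ \text{ on }\mathbb R,\qquad p_i\le Cp_j\ \text{ and }\ \phi_i\le C\phi_j\ \text{ on }[-U,U]. \tag{3}
$$

*Step 2: Removing the budget.* Suppose $i$ and $j$ share a block and $a_i\ge a_j+\ell/U$. The ratio of their posteriors is proportional to $e^{u(a_i-a_j)-(w_i-w_j)u^2/2}$, which is nondecreasing on $[0,U]$. Hence $g_i\le g_j$.

Rank the households by decreasing $g_i$, breaking ties by increasing $a_i$. Every target with $a_i>\alpha+\ell/U$ is ranked behind $K$ pilots and has $v_i=0$. Let $\mathcal S$ consist of all other households. Lemma A.1 gives
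$$
n\operatorname{BR}(\hat\tau,G)\le1+\mathbb E\sum_{i\in\mathcal S}\Delta_i,\qquad \Delta_i=(g_i-v_i)^2-(g_i)_-^2 .
$$
Here $B^2/K\le1$ if $B\le n$, while $\mathcal S$ contains everyone if $B>n$.

We have $0\le\Delta_i\le z^2+2zU$, and $\Delta_i\le z^2\mathbf 1\{g_i>0\}$ when $v_i=0$. The households set aside therefore cost at most $C\ell$ per block. Fix one block and one assignment of roles. Sums over $i$ now run over its targets.

*Step 3: The pilot event.* Let $N_k=\mathbb E\hat N_k$. With probability at least $1-n^{-2}$, all pilot values exceed $-C\sqrt L$, and for all cells $k$ and intervals $I$,
$$
N_k(I)\le2\hat N_k(I)+C_3L,\qquad \hat N_k(I)\le2N_k(I)+C_3L. \tag{4}
$$
To obtain (4), cut the line into $n_k$ pieces of $N_k$-mass one. Apply Bernstein's inequality to the at most $n^2$ unions of consecutive pieces. Any interval lies between two such unions that differ by at most two pieces.

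The complement of this event contributes $o(1)$, so condition on pilot values in the event. Then $R\le C\sqrt L$ and $\Omega'\subset[-CR,CR]$. Take $\kappa$ so large that $\max\{1,\sigma_{\max}^2\}R\le U$ and $\Omega'\subset[-U,U]$.

By (4) and $L\ell\le3K$, we have $\sum_kN_k((-\infty,\alpha])\le CK$. The interval $[a^*-2\ell/U,\ a^*-\ell/U]$ lies below $\alpha$. The bound on $(\log p_i)'$ and (3) then give
$$
\sum_ip_i(a^*)\le e^{C\ell}, \tag{5}
$$
with $C$ also independent of $C_0$ and $C_1$.

*Step 4: Targets outside the window.* A target in $\mathcal S$ can have $a_i>a^*$ only if $a^*=C_0\sqrt\ell$, in which case $\alpha\ge0$. A household with $\mu_j\le2z$ has $a_j\le0$ with probability at least $c$. Therefore $G([0,2z])\sum_kn_k\le CK$. By (2), for large $C_0$,
$$
\sum_i\Pr(g_i>0,\ a_i>a^*)\le CKe^{-cC_0^2\ell}\le1 .
$$

Next let $t\ge C_1\ell/R$, with $C_1\ge3(C_0+1)^2$. Then $t-2a^*\ge R$. This is immediate if $a^*\le-\sqrt\ell$. Otherwise $R\le(C_0+1)\sqrt\ell$, so that $t\ge3R$. Since $F_i$ is nondecreasing,
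$$
p_i(a^*-t)\le p_i(a^*)e^{-t(t-2a^*)/(2w_i)}\le p_i(a^*)e^{-cRt}.
$$
By (5), $\sum_i\Pr(a_i<a_*)\le1$ for large $C_1$. Targets outside $\Omega$ thus cost $O(1)$.

*Step 5: Targets inside the window.* The function $\hat F_i$ is independent of $a_i$, and $W_i=\phi_i/Q_k$ on $\Omega$. Fix $a_i=a\in\Omega$ and drop the subscripts. There are three cases.

Suppose first that $\hat F\ge\gamma Q$. Let $\Lambda(y)=(y^2-2zy)F+2yF'$, and define $\hat\Lambda$ in the same way from $\hat F$. Then $F\Delta=\Lambda(v)-\Lambda(g_+)$. Since $v$ minimizes $\hat\Lambda$ on $[0,z]$, we have $\hat\Lambda(v)-\hat\Lambda(g_+)\le-\hat F(v-g_+)^2$. Hence
$$
F\Delta\le2|v-g_+|\big(z|\hat F-F|+|\hat F'-F'|\big)-\hat F(v-g_+)^2
\le\frac{\big(z|\hat F-F|+|\hat F'-F'|\big)^2}{\gamma Q}.
$$

Suppose next that $\hat F<\gamma Q$ and $F\ge2\gamma Q$. Then $v=0$, and $F\le Q$ by Lemma A.2. So $F\Delta\le z^2Q\le z^2(\hat F-F)^2/(\gamma^2Q)$.

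In the remaining case, $v=0$ and $F<2\gamma Q$. By Lemma A.2, this case costs at most $CL$ per cell.

Multiply the first two bounds by $\phi_i$, integrate, and sum. The targets in $\Omega$ cost at most
$$
C\,\mathbb E\big[\|\hat F-F\|_W^2+\|\hat F'-F'\|_W^2\big]+CL\ell .
$$
By Lemma A.4, this is at most $CL\ell$. QED.

#### Proof of Proposition 2

Both parts use the functions $\psi_\theta,f_\theta,\mathcal E$ and the measures $\nu_\theta$ of Lemma A.5, with parameters $D$ and $A$ chosen below.

*The common construction.* Each household is assigned an affine rescaling $x_i$ of its signal, a number $t_i$, and a measure $q_i$ on a left half-line. Write $\|f\|^2=\sum_i\int f(x,t_i)^2\,dq_i(x)$. In each part I verify, for some $N>0$, some constant $c_0\in(0,1]$, and all $\theta$,
$$
\|\psi_\theta\|^2\ge Ne^{-CD}|\theta|^2,\qquad
\|\psi_\theta'\|\ge c_0\|\psi_\theta\|,\qquad
\|f_\theta-\psi_\theta\|,\ \|f_\theta'-\psi_\theta'\|\le\frac{c_0}8\|\psi_\theta\|. \tag{6}
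$$
Let $\theta^1,\dots,\theta^D$ be orthonormal for the norm $\theta\mapsto\|\psi_\theta\|$. For $\beta>0$ and $\omega\in\{0,1\}^D$, set
$$
\nu^\omega=\beta\sum_k\big(|\nu_{\theta^k}|+\omega_k\nu_{\theta^k}\big),\qquad
F_\omega(x,t)=F_0(x,t)+\int e^{sx-ts^2}d\nu^\omega(s),
$$
where $F_0\ge1$ is specified in each part. The measure $\nu^\omega$ is nonnegative. Its mass $\eta$ does not depend on $\omega$, and $\eta\le\beta e^{C_AD}/\sqrt N$. Moreover, $F_\omega-F_{\tilde\omega}=f_\theta$ for a vector $\theta$ with $\|\psi_\theta\|^2=\beta^2|\omega-\tilde\omega|$.

Suppose that, on the supports of the $q_i$ and for all $\omega$,
$$
F_\omega\le2,\qquad 0\le F_\omega'\le c_0/8. \tag{7}
$$
Then (6) gives
$$
\left\|\frac{F_\omega'}{F_\omega}-\frac{F_{\tilde\omega}'}{F_{\tilde\omega}}\right\|
=\left\|\frac{f_\theta'-f_\theta F_{\tilde\omega}'/F_{\tilde\omega}}{F_\omega}\right\|
\ge\frac{\|f_\theta'\|-c_0\|f_\theta\|/8}2\ge\frac{c_0\beta}4\,|\omega-\tilde\omega|^{1/2}. \tag{8}
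$$

Each prior below places its remaining mass at a distant income $M$. As $M\to\infty$, its posterior mean converges to $u_0+hF_\omega'/F_\omega$ uniformly on left half-lines, for the stated $u_0$ and $h$. For large $M$, (8) therefore gives the separation required by Lemma A.6, with $\lambda=ch^2\beta^2$.

**Part (i).** Let $u_0=0$, $\pi_0=\min\{1,B/(16zn)\}$, $N=n\pi_0$, and $h=\sqrt D$. With probability $\pi_0$, let $\mu=u_0+hs$, where $s\sim(\delta_0+\nu^\omega)/(1+\eta)$ and $\delta_0$ is a point mass. Otherwise let $\mu=M$.

Put $x_i=hw_i(\hat Y_i-u_0)$, $t_i=Dw_i/2$, and $F_0=1$, and let $\varphi_i$ be the $N(0,2t_i)$ density. Apart from the distant component, $x_i$ has density $\pi_0\varphi_iF_\omega/(1+\eta)$. Take $dq_i=\frac12\pi_0\varphi_i\mathbf 1\{x\le AD\}\,dx$.

Orthogonality of the Hermite polynomials gives
$$
\int\psi_\theta^2\varphi_i=\sum_k\theta_k^2\frac{(2t_i)^k}{k!}\ge e^{-CD}|\theta|^2,\qquad
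\int\psi_\theta'^2\varphi_i=\sum_k\theta_k^2\frac{(2t_i)^{k-1}}{(k-1)!}\ge\sigma_i^2\int\psi_\theta^2\varphi_i .
$$
Also $\int\mathcal E^2\varphi_i\le e^{CD}$ and $\int_{x>AD}\mathcal E^2\varphi_i\le e^{(C-A)D}$. For a large constant $A$, Lemma A.5(a) and (c) now yield (6) with $c_0=\min\{1,\sigma_{\min}\}/2$. They also yield $\pi_0\sum_i\int f_\theta^2\varphi_i\le C\|\psi_\theta\|^2$. The left side bounds the Hellinger sum in Lemma A.6, so that sum is at most $1/4$ for a small constant $\beta$.

Take $D=\lfloor c\log N\rfloor$, with $c$ so small that $h\eta e^{AD}\le N^{-1/4}$. For large $N$, (7) holds and posterior means are below $z$ on $\{x\le AD\}$. By (2), the expected number of households with $g_i>0$ is at most $2N\le B/(8z)$. Lemma A.6 gives total regret at least $cD^2-z^2\ge c\log^2\bar B$.

For the moment class, take $u_0=(z-b)_+$ and $\pi_0=1$ instead. Every $g_i$ is then at most $b$, so the budget never binds. The same argument applies, and $\int u^p\,dG\le z^p+\eta(z+h)^p\le(2z)^p$ for large $n$.

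**Part (ii).** Let $N=c_J\min\{B,n^{1/8}\}$, with $c_J$ small. I show that, for large $n$ and every integer $1\le D_0\le c_JL$,
$$
n\operatorname{BR}^*\ge c_JD_0\min\left\{\frac L{(1+\log L/D_0)^2},\ Ne^{-C_JD_0}\right\}-z^2e^{-B/(4z)}. \tag{9}
$$
Taking $D_0=1$ gives the first claim. For the second, take $D_0=\lfloor c_{J,\epsilon}\log\bar B\rfloor$, with the constant so small that $Ne^{-C_JD_0}\ge c_JL$. The ratio $\log L/D_0$ is then bounded, and the claim follows.

*Step 1: Scales.* Let $\rho\ge2$ and $A$ be large constants, fixed in Step 3. Put
$$
S=2\rho+3+\rho^2\log L/D_0,\qquad h_0^2=c_1L/S^2,
$$
with $c_1$ small. Let $n(w)$ be the number of households with precision $w$.

The smallest maximizer of $n(w)e^{yw}$ is monotone in $y$ and takes at most $J$ values. So there are $k\in\{1,\dots,J\}$ and $w_0$ such that, with $h^2=12^{-k}h_0^2$, the value $w_0$ is a maximizer at both $y=Sh^2/4$ and $y=3Sh^2$. Write $n_0=n(w_0)$ and $t_i=h^2(w_i-w_0)/2$. For small $c_1$,
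$$
n(w_i)\le n_0\min\{e^{-St_i/2},e^{-6St_i}\},\qquad n_0\ge(n/J)e^{-Cc_1L}\ge n^{7/8}. \tag{10}
$$

For the $J$ values $D=D_0\lceil A\rho^2\rceil^j$ with $0\le j<J$, the intervals $(D/\rho^2,AD)$ are disjoint. The numbers $S|t_i|$ take at most $J-1$ nonzero values, so one interval contains none of them. Fix that $D$. Call household $i$ *central* if $S|t_i|\le D/\rho^2$. All other households have $S|t_i|\ge AD$. Since $DS^2\le C_J(D_0+\log^2L)$, the restriction $D_0\le c_JL$ ensures $D\le h^2$.

*Step 2: Priors.* Let $u_0=0$ and $\pi_0=(N/n_0)he^{2w_0h^2}$. Place mass
$$
\pi_0\,e^{w_0h^2(2s+s^2/2)}\,(\delta_0+\delta_S+\nu^\omega)(ds)
$$
at income $hs$, and the remainder at $M$. Step 4 ensures $\eta\le1$. By (10) and $h^2S^2\le c_1L$, the displayed measure has total mass at most $n^{-5/8}$ for small $c_1$.

Put $x_i=h(a_i+2w_0h)$ and $F_0=1+e^{S(x-St)}$. Completing the square shows that, apart from the distant component, $x_i$ has density $\varphi_i(x)F_\omega(x,t_i)$, where now
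$$
\varphi_i(x)=\frac N{n_0\sqrt{2\pi w_i}}\exp\left\{2x+4t_i-\frac{(x+4t_i)^2}{2w_ih^2}\right\}.
$$

Let $\chi_i(x)=\min\{1,e^{-S(x-St_i)}\}$. The function $2x+|x|$ has slopes in $[1,3]$, and $S\ge7$. Hence $\int e^{2x+|x|}\chi_i\le2e^{2St_i+S|t_i|}$. With (10), this gives
$$
n(w_i)\int\mathcal E(x,t_i)^2\chi_i\varphi_i\,dx\le CNe^{-S|t_i|/2}. \tag{11}
$$

Let $H=1+\int e^{sx-t_is^2}d\nu^\omega$, so that $1\le H\le2\mathcal E$. For large $n$ we have $hS\ge2z$. If $g_i>0$, the incomes $hS$ and $M$ therefore have posterior probability below one half. At such a signal, $e^{S(x-St_i)}\le H$, and the density is at most $2H\varphi_i\le2H^2\chi_i\varphi_i$. By (11), the expected number of households with $g_i>0$ is at most $CJN\le B/(8z)$.

*Step 3: Verification of (6).* Let $x_0=-2D/\rho^2$. Take $dq_i=\varphi_i\mathbf 1\{x\le x_0\}\,dx$ for central households and $q_i=0$ for the others. Let $N'\ge N$ be $N/n_0$ times the number of central households. Since $D\le h^2$, Lemma A.5(b) gives
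$$
\|\psi_\theta\|^2\ge N'e^{-CD}|\theta|^2. \tag{12}
$$
Lemma A.5(a) gives
$$
\sum_{i\text{ central}}\Big\{\psi_\theta(x_0,t_i)^2\varphi_i(x_0)+\int_{x_0}^\infty\psi_\theta^2\chi_i\varphi_i\Big\}\le N'\rho^{-2D}e^{CD}|\theta|^2. \tag{13}
$$
Indeed, $\rho|x|+\rho^2|t_i|\le2D$ on $[x_0,D/\rho^2]$. Beyond that interval, the bound on the integrand decays at rate $S-2\rho-2\ge1$.

The constants in (12) and (13) do not depend on $\rho$ or $A$. Fix $\rho$ so that (13) is at most $\|\psi_\theta\|^2/2$. For a central household, $\varphi_i'\ge2\varphi_i$ on $(-\infty,x_0]$. Integration by parts on that half-line gives
$$
2\int\psi_\theta^2\varphi_i\le\psi_\theta^2\varphi_i\big|_{x_0}-2\int\psi_\theta\psi_\theta'\varphi_i
\le\psi_\theta^2\varphi_i\big|_{x_0}+\int\psi_\theta^2\varphi_i+\int\psi_\theta'^2\varphi_i .
$$
Summing over central households shows that $\|\psi_\theta'\|^2\ge\|\psi_\theta\|^2/2$.

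Next, (11) and Lemma A.5(a) and (c) give
$$
\sum_i\int\big\{(f_\theta-\psi_\theta)^2+(f_\theta'-\psi_\theta')^2\big\}\chi_i\varphi_i
+\sum_{i\text{ not central}}\int\psi_\theta^2\chi_i\varphi_i
\le CJN\,16^De^{-AD/2}|\theta|^2 .
$$
Fix $A$, depending on $J$, so that this is at most $\|\psi_\theta\|^2/256$. Since $\chi_i=1$ on the support of $q_i$, (6) holds with $c_0=1/2$. Together with (13), we also obtain
$$
\sum_i\int f_\theta^2\chi_i\varphi_i\le C\|\psi_\theta\|^2. \tag{14}
$$

*Step 4: Conclusion.* Take $\beta=c\min\{1,\sqrt Ne^{-C_AD}/h\}$ with $c$ small, so that $h\eta\le c$. On the support of $q_i$, we have $e^{S(x-St_i)}\le e^{-SD/\rho^2}\le1/L$, and $sx-t_is^2\le0$ for $s\in[0,1/2]$. Thus $F_\omega\le1+\eta+1/L$ and $0\le F_\omega'\le\eta+S/L$. Since $hS/L\to0$, (7) holds and posterior means are below $z$ there.

For the Hellinger sum, use
$$
\big(\sqrt{y_1+y_2}-\sqrt{\tilde y_1+\tilde y_2}\big)^2\le\big(\sqrt{y_1}-\sqrt{\tilde y_1}\big)^2+\big(\sqrt{y_2}-\sqrt{\tilde y_2}\big)^2
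$$
to separate the distant component. Its mass is at least $1/2$ and varies by at most $n^{-5/8}$, so it contributes at most $n^{-1/4}$. Since $F_\omega\ge1/\chi_i$, (14) bounds the rest by $C\beta^2$. The sum is therefore at most $1/4$. Lemma A.6 gives total regret at least $cDh^2\beta^2-z^2e^{-B/(4z)}$, which implies (9). QED.

### A.2 Supporting Lemmas

**Lemma A.1 (Projection with few recipients).** *Let $\mathcal S$ contain the first $K$ indices in some decreasing ordering of $g\in\mathbb R^n$. Let $v\ge0$ vanish outside $\mathcal S$. Then*
$$
\|g-P_{\mathcal A}(v)\|^2-\|g-P_{\mathcal A}(g)\|^2\le\sum_{i\in\mathcal S}\big\{(g_i-v_i)^2-(g_i)_-^2\big\}+\frac{B^2}K .
$$
*The last term can be dropped if $\mathcal S$ contains every index.*

*Proof.* Write $\Gamma_g(\tau)=2\langle g,\tau\rangle-\|\tau\|^2$ and $u=g_+\mathbf 1_{\mathcal S}$. Since $0\le P_{\mathcal A}(v)\le v$, inequality (1) gives
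$$
\Gamma_g(P_{\mathcal A}(v))\ge\max_{\mathcal A}\Gamma_u-\|u-v\|^2-2\langle g_-,v\rangle .
$$
The two subtracted terms add up to the sum in the lemma. We have $\Gamma_u\ge\Gamma_g$ on allocations supported in $\mathcal S$. It therefore suffices to find such an allocation whose value $\Gamma_g$ is within $B^2/K$ of that of $\tau^*=P_{\mathcal A}(g)$. If $\mathcal S$ contains every index, take $\tau^*$ itself.

Otherwise, let $y$ be the amount that $\tau^*$ pays outside the first $K$ indices. Obtain $\tau$ by moving this amount, in equal shares, to those $K$ indices. If $y>0$, every coordinate that changes is a recipient under $\tau^*$, so $g_i-\tau_i^*$ is the same for all of them. Total spending is unchanged, and each removed transfer is at most $(B-y)/K$. Hence
$$
\Gamma_g(\tau^*)-\Gamma_g(\tau)=\|\tau-\tau^*\|^2\le\frac{y^2}K+\frac{y(B-y)}K\le\frac{B^2}K .
$$
QED.

**Lemma A.2 (Pilot envelope).** *In the setting of Step 3 of the proof of Proposition 1, let $i$ be a target in cell $k$. Then $\log Q_k$ is nondecreasing and $U$-Lipschitz, and $Q_k\ge F_i$. For a small constant $\gamma$,*
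$$
\Pr\big(a_i\in\Omega,\ m_i(a_i)<z,\ F_i(a_i)<2\gamma Q_k(a_i)\big)\le CL/n_k .
$$

*Proof.* The first claim holds for each function in the infimum that defines $Q_k$, and hence for $Q_k$. By (3), $N_k([s,t])\ge F_i(s)\Phi_k([s,t])/2$. Also $F_i(a)\le F_i(s)e^{U(a-s)_+}$. With (4), these give $Q_k\ge F_i$.

Let $P_i$ be the law of $a_i$, and let $\bar a=\sup\{a\le a^*:m_i(a)\le z\}$. For $a\in\Omega$ with $a<\bar a$, put $I_a=[a,\min\{a+1,\bar a\}]$. On this interval $F_i\le e^zF_i(a)$. If $P_i(I_a)\ge L/n_k$, then $N_k(I_a)\ge cL$ by (3), and (4) gives
$$
Q_k(a)\le CN_k(I_a)/\Phi_k(I_a)\le CF_i(a).
$$
Take $\gamma=1/(2C)$. It remains to bound the probability of the points with $P_i(I_a)<L/n_k$.

If $a+1\ge\bar a$, then $I_a=[a,\bar a]$. Otherwise use $-s/w_i\le(\log p_i)'(s)\le z-s/w_i$, which holds for $s\le\bar a$. For $s\in[a,a+1]$ and integers $j\ge0$, it gives
$$
p_i(s+j)\le p_i(s)\,e^{zj-j^2/(2w_i)}\quad\text{if }a\ge0\text{ and }s+j\le\bar a,
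$$
$$
p_i(s-j)\le p_i(s)\,e^{(2j-j^2)/(2w_i)}\quad\text{if }a<0 .
$$
Integrate over $s$ and sum over $j$. In every case, either $P_i([a,\bar a])$ or $P_i((-\infty,a])$ is at most $CP_i(I_a)$. Since $P_i$ has no atoms, the points $a\le\bar a$ at which one of these two masses is at most $CL/n_k$ have probability at most $2CL/n_k$. QED.

**Lemma A.3 (Trace inequality).** *Let $X$ be a real $d\times d$ matrix with real eigenvalues $u_j\ge0$. Suppose the eigenvalues of $Y=(X+X^\top)/2$ lie in $[-y_-,y_+]$, where $y_-,y_+\ge0$. Then*
$$
\operatorname{tr}(X^\top X)\le2y_+\Big(\sum_ju_j+d\,y_-\Big).
$$

*Proof.* We have $\operatorname{tr}(X^\top X)=2\operatorname{tr}Y^2-\sum_ju_j^2\le2\operatorname{tr}Y^2$. Every $y\in[-y_-,y_+]$ satisfies $y^2\le(y_+-y_-)y+y_+y_-$. Sum this over the eigenvalues of $Y$, and use $\operatorname{tr}Y=\sum_ju_j\ge0$. QED.

**Lemma A.4 (Accuracy of the fit).** *In the setting of Step 3 of the proof of Proposition 1, for large $C_2$,*
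$$
\mathbb E\big[\|\hat F-F\|_W^2+\|\hat F'-F'\|_W^2\big]\le CU^2\ell .
$$

*Proof. Differentiation.* The space $V$ is closed under differentiation. Let $X$ be the matrix of differentiation in the orthonormal basis. Its eigenvalues are the nodes $u_j$. The geometric grid gives $\sum_ju_j\le4rU$ and $d\le r\{2+\log_2(U/R)\}\le3rU/R$.

Since all $u_j\le2U$, the products $f_i^2W_i$ decay exponentially in both directions for $f\in V$. Integration by parts gives
$$
2\langle f',f\rangle_W=\sum_i\int f_i^2\,(-\log W_i)'\,W_i .
$$
By Lemma A.2 and $\Omega'\subset[-CR,CR]$, we have $-CR\le(-\log W_i)'\le CU$ almost everywhere. Lemma A.3 yields
$$
d+\operatorname{tr}(X^\top X)\le CU^2\ell. \tag{15}
$$

*Approximation.* Write $a=a^*+x$. Since $a^*\le C_0\sqrt\ell$ and $|a^*|/w_i\le U$, we have $\phi_i(\tilde a)\le e^{C\ell+Ux_+}\phi_i(a^*)$. With (3), this also gives $1/Q_k\le\Phi_k(\Omega)\le e^{C\ell}n_k\phi_i(a^*)$. By (3) and (5), $n_kp_i(a^*)\le e^{C\ell}$. Using (5) once more,
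$$
\sum_iW_i(a^*+x)F_i(a^*)^2\le e^{C\ell-7Ux_+-3Rx_-}. \tag{16}
$$
As $F_i(a^*+x)\le F_i(a^*)e^{Ux_+}$, it follows that $\|F\mathbf 1_{\mathbb R\setminus\Omega'}\|_W\le1$ for large $C_2$.

Let $\underline w$ be the smallest precision in the block, and put $d\nu(u)=e^{ua^*-\underline wu^2/2}dG(u)$. This measure has mass at most $e^\ell F_i(a^*)$, and
$$
F_i(a^*+x)=\int e^{ux-(w_i-\underline w)u^2/2}\,d\nu(u).
$$
Replace the integrand by its Chebyshev interpolant in $u$ on each grid interval. This defines a family $f\in V$. Its derivative $f'$ is obtained by interpolating $u$ times the integrand.

On an interval of length $y$, interpolation of a function $k$ has error at most $2(y/4)^r\sup|k^{(r)}|/r!$. Apply Cauchy's estimate on discs of radius $y$. These discs lie in $\{|u|\le3U,\ \operatorname{Re}u\ge-R\}$. Since $w_i-\underline w\le\ell/U^2$,
$$
|F_i-f_i|+|F_i'-f_i'|\le4^{-r}F_i(a^*)\,e^{C\ell+3Ux_++Rx_-}.
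$$
By (16), $\|F-f\|_W$ and $\|F'-f'\|_W$ are at most one for large $C_2$.

Let $\bar F$ be the orthogonal projection of $F\mathbf 1_{\Omega'}$ onto $V$. Then $\|\bar F-f\|_W\le2$, and so
$$
\|\bar F-F\|_W\le3,\qquad\|\bar F'-F'\|_W\le1+2\{\operatorname{tr}(X^\top X)\}^{1/2}. \tag{17}
$$

*Sampling error.* The coefficient vector of $\bar F$ is $\sum_j\mathbb E\xi_j$. So $\hat F_i-\bar F_i=\Psi_i^\top\zeta_i$, where
$$
\zeta_i=\sum_{j\ne i}(\xi_j-\mathbb E\xi_j)-\mathbb E\xi_i .
$$
By Lemma A.2, $W_jF_j/\phi_j\le1$ on $\Omega'$. Independence of the targets then gives
$$
\mathbb E\zeta_i\zeta_i^\top\preceq\sum_j\mathbb E\xi_j\xi_j^\top
=\sum_j\int_{\Omega'}\Psi_j\Psi_j^\top\frac{W_j^2F_j}{\phi_j}\preceq I_d .
$$
Therefore $\mathbb E\|\hat F-\bar F\|_W^2\le\sum_i\int\|\Psi_i\|^2W_i=d$. In the same way, $\mathbb E\|\hat F'-\bar F'\|_W^2\le\operatorname{tr}(X^\top X)$. Combine these bounds with (15) and (17). QED.

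**Lemma A.5 (Hermite perturbations).** *Let $D\ge1$ be an integer and $\theta=(\theta_D,\dots,\theta_{2D-1})$, and write $|\cdot|$ for the $\ell_1$ norm of a vector. Define*
$$
\psi_\theta(x,t)=\sum_k\theta_k\,[s^k]\,e^{sx-ts^2},\qquad\mathcal E(x,t)=e^{|x|/2+|t|/4},
$$
*where $[s^k]$ extracts a Taylor coefficient at zero. Primes denote derivatives in $x$.*

*(a) For $\rho\ge1$, $|\psi_\theta|\le\rho^{-D}|\theta|e^{\rho|x|+\rho^2|t|}$. Also $|\psi_\theta|,|\psi_\theta'|\le4^D|\theta|\mathcal E$.*

*(b) If $|t|\le D$, then $\int_{-2D}^{-D}\psi_\theta(x,t)^2dx\ge e^{-CD}|\theta|^2$.*

*(c) For every $A\ge1$ there are signed measures $\nu_\theta$ on $[0,1/2]$, linear in $\theta$, with total mass zero and total variation at most $e^{C_AD}|\theta|$, such that $f_\theta=\int e^{sx-ts^2}d\nu_\theta(s)$ satisfies*
$$
|f_\theta-\psi_\theta|,\ |f_\theta'-\psi_\theta'|\le e^{-AD}|\theta|\,\mathcal E .
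$$

*Proof.* Part (a) is Cauchy's estimate on the circles $|s|=\rho$ and $|s|=1/2$.

For (b), note that $\psi_\theta(\cdot,t)$ is a polynomial of degree below $2D$. Expand it in Legendre polynomials on $[-2D,-D]$, and use the bound $|P_j(y)|\le(2|y|+1)^j$ for complex $y$. This bounds its modulus on the disc $|x|\le2D$ by $e^{CD}$ times its $L^2[-2D,-D]$ norm. By Cauchy's estimate, the same bound holds for all its derivatives at zero. Since $\partial_t\psi_\theta=-\psi_\theta''$,
$$
\theta_k=\partial_x^k\psi_\theta(0,0)=\sum_{j\ge0}\frac{t^j}{j!}\,\partial_x^{k+2j}\psi_\theta(0,t),
$$
and (b) follows.

For (c), let $\mathcal I$ denote polynomial interpolation at the nodes $j/(16r)$, $j=1,\dots,r$. Define $\nu_\theta$ by $\int k\,d\nu_\theta=\sum_j\theta_j[s^j]\mathcal Ik$. It has mass zero because $\mathcal I1=1$. For an entire function $k$, Hermite's remainder formula gives
$$
\max_{|s|\le1/16}|k-\mathcal Ik|\le\frac87\Big(\frac27\Big)^r\max_{|s|=1/2}|k| .
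$$
On $|s|\le1/16$, the moduli of the Lagrange basis polynomials sum to at most $(4r)^{r-1}/(r-1)!\le e^{4r}$. Extracting Taylor coefficients of order below $2D$ multiplies both bounds by at most $16^{2D}$. Take $r=\lceil C_AD\rceil$, and apply the first bound to $k=e^{sx-ts^2}$ and $k=se^{sx-ts^2}$. QED.

**Lemma A.6 (Reduction to testing).** *Let $G_\omega$, $\omega\in\{0,1\}^D$, be priors with signal densities $p_{\omega,i}$ and posterior mean gaps $g_{\omega,i}$. Suppose there are measures $q_i\le p_{\omega,i}\,dx$, common to all $\omega$, such that $g_{\omega,i}\ge0$ holds $q_i$-almost everywhere. Suppose also that*
$$
\sum_i\int(g_{\omega,i}-g_{\tilde\omega,i})^2dq_i\ge\lambda|\omega-\tilde\omega|\quad\text{for all }\omega,\tilde\omega,
$$
$$
\sum_i\int\big(\sqrt{p_{\omega,i}}-\sqrt{p_{\tilde\omega,i}}\big)^2\le\frac14\quad\text{whenever }|\omega-\tilde\omega|=1 .
$$
*Finally, suppose that under each prior either $\sum_i(g_i)_+\le B$ always, or $X=\#\{i:g_i>0\}$ has mean at most $B/(8z)$. Then every rule has total regret at least $\lambda D/16-z^2e^{-B/(4z)}$ under some $G_\omega$.*

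*Proof.* For $\delta\ge0$, we have $\|g-\delta\|^2\ge\|g_+-\delta\|^2+\|g_-\|^2$. The oracle pays $g_+$ when this is affordable, and it always does at least as well as paying nothing. Hence
$$
n\operatorname{BR}(\delta,G_\omega)\ge\mathbb E_\omega\|\delta-g_+\|^2-z^2\,\mathbb E_\omega\Big[X\,\mathbf 1\Big\{\sum_i(g_i)_+>B\Big\}\Big].
$$
The last expectation is zero in the first case. In the second, it is at most $e^{-B/(2z)}\mathbb Ee^X\le e^{-B/(4z)}$, because $X$ is a sum of independent indicators.

Let $\hat g_i(x)$ be the transfer to household $i$ when its own signal is replaced by $x$. By independence,
$$
\mathbb E_\omega\|\delta-g_+\|^2\ge\mathbb E_\omega\sum_i\int(\hat g_i-g_{\omega,i})^2dq_i .
$$
Let $\hat\omega$ minimize the sum on the right over the cube. By the triangle inequality, that sum at the true $\omega$ is at least $\lambda|\hat\omega-\omega|/4$.

The Hellinger condition implies that neighboring laws of the full sample are within $1/2$ in total variation. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_\omega\mathbb E_\omega|\hat\omega-\omega|\ge D/4$ for every estimator $\hat\omega$. QED.
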